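\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title[The Critical Size of a Randomized Subsample]{The Critical Size of a Randomized Subsample from Identically Distributed, Graph-Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $n$ identically distributed observations have an unknown dependency graph in which each unit has fewer than $d$ neighbors. How large can a random subsample be if every procedure designed for i.i.d.\ data is to remain valid on it? This paper answers the question, up to universal constants, for subsample sizes $b\le n/d$. It defines a critical size $b^*$ from the expected numbers of connected groups that can be recognized from their values. The total variation distance between the subsample and an i.i.d.\ sample is at most $Cb/b^*$ and at least $1-C(b^*/b)^{1/4}$. No condition on moments, densities or dimension is imposed. The critical size lies between the birthday order $\sqrt{n/d}$ and $n/d$. It has the latter order if every connected group of $k$ units has a density, relative to independence, whose $L^{k/(k-1)}$ norm grows at most exponentially in $k$, and none of these exponents can be lowered. In contrast, shared effects with power-law tails can make the critical size a strictly smaller power of $n$.

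\medskip
\noindent\textsc{Key words.} Randomized Subsampling; Dependency Graphs; Ordering-Free Inference; Total Variation; Cluster Expansion

\medskip
\noindent\textsc{JEL Classification: C12, C14, C21, C55}
\end{abstract}

\maketitle

\section{Introduction}

A researcher who holds a very large data set often analyzes a small random part of it. Varian (2014) reports good experience with sampling fractions of about one in a thousand. Besides saving computation, the practice offers some protection against dependence. If each unit is related to only a few others, random selection separates most related units, even when nobody knows which units they are.

Song (2016) turned this observation into a method of testing a mean that does not use the dependence ordering. For a dependency graph of bounded degree, his conditions are verified for subsamples of size $b=O(\sqrt n)$. This is the birthday bound: below it, a subsample is unlikely to contain two neighbors. Above it, the subsample typically contains many neighboring pairs. But their labels are hidden, so the subsample may still be indistinguishable from an i.i.d.\ sample. In that case any test, confidence set, bootstrap or learning algorithm keeps its i.i.d.\ probability guarantee, with no separate analysis under dependence.

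The goal of this paper is to find where this stops being true. We assume only that the observations have a common marginal distribution and a dependency graph with degrees below $d$. Let $\Delta(b)$ be the total variation distance between a randomized subsample of size $b$ and an i.i.d.\ sample. We define an explicit critical size $b^*$ and prove that, for a universal constant $C$,
\begin{equation}\label{intro}
1-C\Big(\frac{b^*}{b}\Big)^{1/4}\ \le\ \Delta(b)\ \le\ C\,\frac{b}{b^*},\qquad 1\le b\le n/d .
\end{equation}
Well below $b^*$, all i.i.d.\ procedures are approximately valid. Well above it, some test that almost never rejects under i.i.d.\ sampling almost always rejects. When degrees are bounded, (\ref{intro}) covers every vanishing sampling fraction.

The birthday calculation counts connected groups of units. The definition of $b^*$ counts the same groups, but discounts each by how hard it is to recognize from its values. That this simple correction is exact has three consequences.

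First, $b^*$ is a local quantity. Only groups of at most about $\log(n/d)$ units matter, and for $b=o((n/d)^{2/3})$ only the distribution of one random pair matters.

Second, under a weak integrability condition, the distortion of every procedure is at most of order $d$ times the sampling fraction. This covers categorical data with boundedly many categories, and sparse Gaussian arrays whose correlation matrix has eigenvalues bounded away from zero. Smooth densities and finitely many moments do not suffice: pairs that share an effect with tail index $\alpha$ have $b^*$ of order $n^{1-1/(2\alpha+2)}$.

Third, a weak resemblance to independence improves itself under subsampling. If the whole shuffled data set cannot be told from an i.i.d.\ sample with near certainty, then $\Delta(b)=O(bd/n)$.
\medskip

\noindent\textbf{Literature Review:} Leung (2022) extends the tests of Song (2016) to settings where the target parameter is estimable at the $\sqrt n$ rate. Both papers study particular statistics, which can remain valid beyond $b^*$.

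The closest work is Lunde (2026). For outcomes generated by smooth interactions on a sparse graphon, with smooth additive noise and average degree at least a power of $\log n$, he proves a total variation bound of order $b/n$ and shows that this order is attained. His models allow feedback through the whole network, so neither result contains the other. The present paper uses no model for the outcomes, allows singular dependence, and locates the threshold for each individual array.

Diaconis and Freedman (1980) obtain the orders $b^2/n$ and, on a finite space, $b/n$ for the distance of an exchangeable sequence from a \emph{mixture} of product laws. Han and Niles-Weed (2024) bound the distance from a product law for shuffled independent, heterogeneous observations. Lacker (2023) obtains the order $b/n$ for mean-field diffusions. In the broken sample problem, the two halves of independent pairs are observed without their matching. There Bai and Hsing (2005) and Jiao, Wu and Xu (2025) show that detectability is decided by square integrability of the pair density and by the maximal correlation. Our integrability condition for $k=2$ is of the same kind as theirs.

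The proofs use several known tools. The upper bound uses the Mayer expansion and the tree bound of Penrose (1967). Related tree bounds for cumulants under dependency graphs appear in F\'eray, M\'eliot and Nikeghbali (2016), and Wee and Mao (2025) apply cluster expansions to the detection of planted matchings. Both bounds use the decomposition of Hoeffding (1948), which Kunisky (2024) and Han and Niles-Weed (2024) also apply to testing against a product law.
\medskip

\noindent\textbf{Organization of the Paper:} Section 2 defines the critical size and states the results. Section 3 computes it in examples, and Section 4 concludes. Proofs are collected in the appendix.

\section{The Critical Subsample Size}

\subsection{The Basic Set-Up}

Let $X_1,\dots,X_n$, $n\ge2$, take values in a standard Borel space $\cX$, and let $G$ be a graph on $[n]=\{1,\dots,n\}$. Write $X_S=(X_i)_{i\in S}$, and let $\cL(\cdot)$ denote a distribution. Two sets of units \emph{touch} if they intersect or are joined by an edge. Connectedness and components of a set refer to the subgraph that it induces.

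\begin{assumption}\label{A}
(i) Each $X_i$ has distribution $P$.

(ii) Each unit has at most $d-1$ neighbors, where $1\le d\le n$.

(iii) $X_A$ and $X_B$ are independent whenever $A$ and $B$ do not touch.
\end{assumption}

All of these objects may change with $n$. If the assumption holds conditionally on a common shock, the results apply to the conditional distributions.

Let $\pi$ be a uniform random permutation of $[n]$, independent of the data. Define
\[
Q_b=\cL(X_{\pi(1)},\dots,X_{\pi(b)}),\qquad
\Delta(b)=\TV(Q_b,P^b)=\sup_{E}|Q_b(E)-P^b(E)| .
\]
Thus $\Delta(b)$ is the largest change that dependence causes in a rejection or coverage probability, over all procedures applied to the subsample. It is nondecreasing in $b$.

\subsection{An Ordering-Free Measure of Visible Dependence}

Let $\cS_k$ be the collection of connected sets of $k$ units. Define a symmetric measure on $\cX^k$ by
\begin{equation}\label{nu}
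\nu_k=\frac1{n^k}\sum_{(i_1,\dots,i_k):\,\{i_1,\dots,i_k\}\in\cS_k}\cL(X_{i_1},\dots,X_{i_k}).
\end{equation}
Let $f_k:\cX^k\to[0,\infty]$ be a symmetric version of $d\nu_k/dP^k$, set to infinity on a $P^k$-null set that carries the singular part of $\nu_k$. Suppose that $k$ units drawn at random show the values $y$. Then $f_k(y)$ is roughly the odds that they form a connected group, against their being mutually unrelated.

\begin{definition}
The \emph{visible count} of order $k$, the \emph{effective degree} and the \emph{critical size} are
\[
\Lambda_k=\sum_{S\in\cS_k}\E\min\{1,f_k(X_S)\},\qquad
\kappa=\max\Big\{d,\ \max_{2\le k\le n}\Lambda_k^{1/k}\Big\},\qquad
b^*=\frac n\kappa .
\]
\end{definition}

These quantities are unchanged when the units are relabeled. Song (2016) bounds his coefficient $\lambda_n(k)$ by the fraction of $k$-sets that are connected, and requires $b^k\lambda_n(k)$ to be bounded for small $k$. This leads to the requirement $(b/n)^k|\cS_k|=O(1)$. For $b\le n/d$, the inequality $b\le b^*$ says that $(b/n)^k\Lambda_k\le1$ for all $k\ge 2$.

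\subsection{Main Results}

Throughout, $C$ denotes a universal constant whose value may change from one occurrence to the next. We write $\asymp$ for equality up to constant factors.

\begin{theorem}\label{main}
Suppose that Assumption \ref{A} holds.

(i) For all $1\le b\le n$, we have $\Delta(b)\le C\,b/b^*$.

(ii) For all $1\le b\le n/d$, we have $\Delta(b)\ge1-C\,(b^*/b)^{1/4}$.
\end{theorem}

Hence, along any sequence of arrays with $b\le n/d$, we have $\Delta(b)\to0$ if $b/b^*\to0$, and $\Delta(b)\to1$ if $b/b^*\to\infty$. Since $\Delta$ does not involve $G$, any two dependency graphs with the same bound $d$ give the same $b^*$ up to a universal factor. The restriction in (ii) cannot be dropped, because i.i.d.\ data admit every graph as a dependency graph.

Combining the two parts gives a statement in which $b^*$ does not appear.

\begin{corollary}\label{self}
Suppose that Assumption \ref{A} holds and $\delta>0$. If $\Delta(b_1)\le1-\delta$ for some $b_1\le n/d$, then $\Delta(b)\le C\delta^{-4}b/b_1$ for all $b$. If $\Delta(n)\le1-\delta$, then $\Delta(b)\le C\delta^{-4}bd/n$ for all $b$.
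\end{corollary}

The next result shows that only small groups need to be examined. Let $N=n/d$, and define $b_K^*$ like $b^*$, using only the orders $k\le K$. Let $H$ be the Hellinger distance between $Q_2$ and $P^2$.

\begin{corollary}\label{local}
Suppose that Assumption \ref{A} holds.

(i) For every $K\ge1$, we have $\min\{b_K^*,\,N^{K/(K+1)}/e\}\le b^*\le b_K^*$. In particular, $\sqrt N/e\le b^*\le N$, and $b^*\ge b_K^*/e^2$ when $K\ge\log N$.

(ii) $b_2^*\asymp 1/(H+1/N)$. Along sequences with $b=o(N^{2/3})$, therefore, $\Delta(b)\to0$ if $bH\to0$, and $\Delta(b)\to1$ if $bH\to\infty$.
\end{corollary}

We now give a condition under which the critical size has the largest possible order.

\begin{corollary}\label{linear}
Suppose that Assumption \ref{A} holds. Suppose further that there is $M\ge1$ such that, for every $k\ge2$ and $S\in\cS_k$, $X_S$ has a density $F_S$ with respect to $P^k$ satisfying
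\begin{equation}\label{int}
\int F_S^{\,k/(k-1)}\,dP^k\le M^k .
\end{equation}
Then $\kappa\le edM$, and $\Delta(b)\le CM\,bd/n$ for all $b$.
\end{corollary}

Example 4 shows that no exponent in (\ref{int}) can be lowered. The last result extends the upper bound to many subsamples and to approximate dependency graphs.

\begin{corollary}\label{ext}
(i) Under Assumption \ref{A}, draw $R$ randomized subsamples of size $b$ independently from the same data. Their joint distribution is within total variation distance $CRb/b^*$ of what it would be if the data were i.i.d.\ from $P$.

(ii) Replace Assumption \ref{A}(iii) by the condition that
\[
\TV\big(\cL(X_A,X_B),\,\cL(X_A)\otimes\cL(X_B)\big)\le\gamma|A|
\]
whenever $A$ and $B$ do not touch. Then $\Delta(b)\le C(b/b^*+\gamma b)$ for all $b$.
\end{corollary}

\subsection{Heuristics and Discussions}

Suppose that each unit is sampled with probability $p=b/n$. The usual route to an upper bound is the second moment of the likelihood ratio. Here the ratio may not exist, and its second moment can be infinite even for Gaussian data.

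We use instead the fact that most sampled units have no sampled neighbor when $pd$ is small. These units are exactly i.i.d., and they act as noise that hides the rest. Averaging a bounded symmetric statistic over them leaves interactions of order $j$ whose $L^2$ norm is at most about $(j/b)^{j/2}$. We then switch off the dependence gradually. The rate of change involves only one local cluster of units at a time. Recognizable values of the cluster are bounded by their probability, and the other values are bounded in $L^2$. The minimum in $\Lambda_k$ records this division.

For the lower bound, take the order $k$ that determines $\kappa$, and let $T=p\kappa$ be large. The natural test is a degenerate U-statistic built from the kernel $\min\{1,f_k\}$. Dependence should shift its mean by about $T^k$, whereas its standard deviation under independence is at most $T^{k/2}$. The difficulty is to control its variance under dependence, with constants that grow only exponentially in $k$. We delete the tuples that contain a highly recognizable part, using a threshold that depends on the relative size of the part. If this removes much of the signal, then counting those parts is already a powerful test.

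\section{Examples}

\noindent\textbf{Example 1: Categorical Data.} Suppose that Assumption \ref{A} holds and that $P$ has $L$ support points. Let $q$ be the mass function of $X_S$, where $|S|=k$. Since $q(y)/P(y_i)\le1$, the arithmetic-geometric mean inequality gives
\[
\int F_S^{\,k/(k-1)}dP^k=\sum_y\prod_{i=1}^k\Big(\frac{q(y)}{P(y_i)}\Big)^{1/(k-1)}
\le\sum_y\frac1k\sum_{i=1}^k\frac{q(y)}{P(y_i)}=L .
\]
So (\ref{int}) holds with $M=\sqrt L$, and $\Delta(b)\le C\sqrt L\,bd/n$ for every such array.

This identifies the worst-case critical size for $d\ge2$ and $L\le n/d$, with $d$ dividing $n$. Take $n/d$ independent groups, each made of $d$ copies of a uniform draw. Then $\Lambda_2=(d-1)^2L/2$, so $b^*\asymp n/(d\sqrt L)$. If the draws are continuous instead, then $\Lambda_2=n(d-1)/2$, and $b^*$ has the birthday order $\sqrt{n/d}$.
\medskip

\noindent\textbf{Example 2: Gaussian Arrays.} Let the $X_i$ be real and jointly normal, with a common mean and variance. Suppose that the correlation matrix has at most $d$ nonzero entries in each row, and smallest eigenvalue at least $c>0$. The eigenvalues $\sigma_1,\dots,\sigma_k$ of a $k\times k$ principal submatrix sum to $k$, so they lie in $[c,\,k-(k-1)c]$. Gaussian integration gives
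\[
\int F_S^{\,k/(k-1)}dP^k=\prod_{i=1}^k\sigma_i^{-1/(2k-2)}\Big(\frac{k-\sigma_i}{k-1}\Big)^{-1/2}\le c^{-k}.
\]
Hence $\Delta(b)\le C\,bd/(cn)$. A square integrability condition would not give this, because $\int F_S^2\,dP^k=\infty$ as soon as some $\sigma_i\ge2$.
\medskip

\noindent\textbf{Example 3: Shared Effects with Power-Law Tails.} Let the data consist of $n/2$ independent pairs $(\xi+\zeta_1,\xi+\zeta_2)$. Here $\xi,\zeta_1,\zeta_2$ are independent, the $\zeta_i$ are standard normal, and $\xi$ has a density of order $(1+|x|)^{-\alpha-1}$, with $\alpha>0$. Constants in this example may depend on that density.

The marginal density $g$ has the same order as the density of $\xi$. The joint density of a pair at $(x,y)$ is at most $g(y)$, and it is of order $g(y)$ when $|x-y|\le1$. Thus its density $F$ relative to $P^2$ satisfies $F(x,y)\le1/g(x)$, and $F(x,y)\asymp1/g(x)$ when $|x-y|\le1$. Since $f_2=F/n$,
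\[
\Lambda_2\asymp n\int\min\{g(x),1/n\}\,dx\asymp n^{1/(\alpha+1)},\qquad
b^*\asymp n^{1-1/(2\alpha+2)} .
\]
So a subsample containing any fixed fraction of the data is asymptotically singular to an i.i.d.\ sample, however large $\alpha$ is.
\medskip

\noindent\textbf{Example 4: Dependence of a Single Order.} Fix $k\ge2$ and $0<\theta<1/k$, and let constants depend on them. Take $n/k$ independent groups, each with density $g(y_1+\dots+y_k \bmod 1)$ on $[0,1)^k$, where $g(u)=\theta u^{\theta-1}$. Let $G$ join all members of each group.

Any $k-1$ members of a group are i.i.d.\ uniform, so $\Lambda_j=O(1)$ for $j<k$ by the proof of Corollary \ref{linear}. Moreover,
\[
\Lambda_k\asymp n\int_0^1g\min\{1,n^{1-k}g\}\,du\asymp n^{(1-k\theta)/(1-\theta)},\qquad
b^*\asymp n^{(k-1)/(k(1-\theta))}=o(n).
\]
Thus every order $k$ can determine the critical size. The density belongs to $L^r$ for all $r<1/(1-\theta)$, and $1/(1-\theta)$ approaches $k/(k-1)$ as $\theta\uparrow1/k$. Hence Corollary \ref{linear} fails if any one exponent in (\ref{int}) is lowered.

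\section{Conclusion}

For identically distributed observations with a dependency graph, one number decides, up to universal constants, whether a randomized subsample of size at most $n/d$ can be treated as i.i.d. It is obtained from the birthday calculation by counting connected groups only to the extent that they can be recognized from their values.

The critical size depends on the unknown joint distribution, and we do not claim that it can be estimated. A researcher would bound it from a condition such as (\ref{int}), which requires no knowledge of who is linked to whom. The constants have not been optimized. Heterogeneous marginal distributions, and a matching lower bound for approximate dependency graphs, are not treated here.

\section{Appendix: Mathematical Proofs}

\subsection{Preliminaries}

We often use the inequalities $(k/j)^j\le k^j/j!\le e^k$, and we absorb polynomial factors in $k$ into $C^k$.

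\begin{lemma}\label{count}
(i) A given unit belongs to at most $(ed)^{i-1}$ connected sets of size $i$. Hence $|\cS_k|\le n(ed)^{k-1}/k$.

(ii) If $p\le1/(2ed)$ and $A\subset[n]$, then $\sum_Sp^{|S\setminus A|}\le6^{|A|}$, where the sum is over the sets $S$ all of whose components touch $A$.
\end{lemma}

\noindent\textbf{Proof:} (i) Give the unit the label 1. The other members of the set can be labeled in $(i-1)!$ ways, and each labeling embeds some tree on $[i]$ in $G$. By Cayley's formula, the number of sets is at most $i^{i-2}d^{i-1}/(i-1)!\le(ed)^{i-1}$.

(ii) There are at most $2^{|A|}$ choices of $S\cap A$. Each component of $S\setminus A$ contains one of the at most $d|A|$ neighbors of $A$. By (i), the sum of $p^{|D|}$ over connected sets $D$ containing a given unit is at most $2p$. So the total is at most $2^{|A|}(1+2p)^{d|A|}\le6^{|A|}$. $\blacksquare$
\medskip

Let $I\subset[n]$ contain each unit independently with probability $p$, independently of the data. Let $X_1^0,\dots,X_n^0$ be i.i.d.\ from $P$. Regard $X_I$ and $X_I^0$ as multisets, and let $\bar\Delta(p)$ be the total variation distance between their distributions. Since $Q_m$ and $P^m$ are symmetric, $\bar\Delta(p)=\E\Delta(|I|)$, where $\Delta(0)=0$. By monotonicity of $\Delta$,
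\begin{equation}\label{bern}
\bar\Delta(p)\ge\Pr\{|I|\ge b\}\,\Delta(b),\qquad
1-\bar\Delta(p)\ge\Pr\{|I|\le b\}\,(1-\Delta(b)).
\end{equation}

\subsection{The Upper Bound}

For nonempty connected sets $S_1,\dots,S_m$, not necessarily distinct, form the graph on $[m]$ that joins $i\ne i'$ when $S_i$ and $S_{i'}$ touch. Let $\mathsf t(S_1,\dots,S_m)$ be its number of spanning trees.

We use the following standard result (Penrose, 1967; Scott and Sokal, 2005, Section 2). Attach a variable $z_S$ to each nonempty connected set. Let $Z$ be the sum of $\prod z_S$ over all families of pairwise non-touching connected sets, including the empty family. Then, as formal power series,
\begin{equation}\label{mayer}
\log Z=\sum_{m\ge1}\frac1{m!}\sum_{S_1,\dots,S_m}u(S_1,\dots,S_m)\prod_{i=1}^mz_{S_i},
\end{equation}
where the coefficients $u$ are symmetric and satisfy $|u|\le\mathsf t$.

Call $(S_1,\dots,S_m)$ a \emph{cluster of size} $k=\sum_i|S_i|$. Write $\langle\cdot\rangle_k$ for the sum over clusters of size $k$ with weights $|u|/m!$. A \emph{selection} from a cluster is a choice of subsets $B_i\subset S_i$. Its \emph{pieces} are the components of the individual sets $B_i$, listed with multiplicity.

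\begin{lemma}\label{weights}
(i) $\langle1\rangle_k\le C^knd^{k-1}$.

(ii) There are weights $W_k(D_1,\dots,D_r)\ge0$, indexed by sequences of nonempty connected sets of total size at most $k$, such that for every nonnegative symmetric $F$,
\[
\Big\langle\sum_{\text{nonempty selections}}F(\text{pieces})\Big\rangle_k
\le\sum_{r\ge1}\sum_{D_1,\dots,D_r}W_k(D_1,\dots,D_r)F(D_1,\dots,D_r).
\]
Fix the sizes $j_s=|D_s|$ and let $j=\sum_sj_s$. Then $W_k\le C^kd^{k-j}$. For each $s$, the sum of $W_k$ over all its arguments except $D_s$ is at most $C^kd^{k-j_s}$.
\end{lemma}

\noindent\textbf{Proof:} Consider a selection with $r$ pieces of total size $j$. Call the pieces and the $k-j$ unselected occurrences of units \emph{atoms}, and let $\ell=r+k-j$. Number the pieces $D_1,\dots,D_r$ and the other atoms, which are singletons, $D_{r+1},\dots,D_\ell$. This can be done in $r!(k-j)!$ ways. The cluster, the selection and the numbering are determined by $(D_1,\dots,D_\ell)$ and an ordered partition of $[\ell]$ into $m$ blocks. The order of the blocks cancels the factor $1/m!$.

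Each $S_i$ is connected. Hence each tree counted by $\mathsf t(S_1,\dots,S_m)$ lifts to a tree counted by $\mathsf t(D_1,\dots,D_\ell)$ in which every block is a subtree. The partition and the original tree can be recovered from the lifted tree by marking its within-block edges. So the inequality in (ii) holds with
\[
W_k(D_1,\dots,D_r)=\frac{2^\ell}{r!(k-j)!}\sum_{D_{r+1},\dots,D_\ell}\mathsf t(D_1,\dots,D_\ell).
\]

Now fix the sizes of all atoms, fix at least one of the atoms themselves, and sum $\mathsf t$ over the remaining atoms, whose total size we call $i$. Root each tree at a fixed atom. By Lemma \ref{count}(i), an atom of size $a$ whose parent has size $a'$ can be chosen in at most $a'(ed)^a$ ways. The product of the parents' sizes, summed over all assignments of parents, is at most $k^\ell$. Thus the sum of $\mathsf t$ is at most $k^\ell(ed)^i$.

Since $2^\ell k^\ell/(r!(k-j)!)\le2^ke^{2k}$, both bounds on $W_k$ follow. For (i), apply the same count to the empty selection, fixing one singleton in $n$ ways. $\blacksquare$
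\medskip

The next lemma is where the visible counts enter. Let $\nu^D$ be the distribution of $X_D$ listed in random order, so that $\sum_{D\in\cS_i}\nu^D=(n^i/i!)\,\nu_i$.

\begin{lemma}\label{split}
Let $\varepsilon=p\kappa\le1$. Fix $j_1,\dots,j_r\ge2$ with sum $j\le k$, and define the measure
\[
V=\sum_{D_1\in\cS_{j_1},\dots,D_r\in\cS_{j_r}}W_k(D_1,\dots,D_r)\,\nu^{D_1}\otimes\dots\otimes\nu^{D_r}.
\]
If $|g|\le2^j$ and $\int g^2dP^j\le(2j/(np))^j$, then $p^k\int|g|\,dV\le(C\varepsilon)^{k/2}$.
\end{lemma}

\noindent\textbf{Proof:} Let $V_s$ be the marginal of $V$ on the $s$-th block $y_s$. By Lemma \ref{weights},
\begin{equation}\label{V}
V\le C^kd^{k-j}\bigotimes_{s=1}^r\frac{n^{j_s}}{j_s!}\nu_{j_s},\qquad
V_s\le C^kd^{k-j_s}\frac{n^{j_s}}{j_s!}\nu_{j_s}.
\end{equation}
The second bound gives
\begin{equation}\label{V2}
\int\min\{1,f_{j_s}\}\,dV_s\le C^kd^{k-j_s}\Lambda_{j_s}\le(C\kappa)^k .
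\end{equation}

Let $E$ be the set on which $f_{j_s}(y_s)\le(j_s/j)^{j_s}$ for all $s$. These thresholds lie in $[e^{-k},1]$. So (\ref{V2}) and Markov's inequality give $V(E^c)\le(C\kappa)^k$, and $p^k\int_{E^c}|g|\,dV\le(C\varepsilon)^k$.

On $E$, the measure $V$ has a density $v$ with respect to $P^j$. Note that
\[
\frac{n^{j_s}}{j_s!}\Big(\frac{j_s}j\Big)^{j_s}\le\Big(\frac{en}j\Big)^{j_s},\qquad
\frac{n^{j_1}}{j_1!}\le e^j\Big(\frac nj\Big)^{j_1}.
\]
The first bound in (\ref{V}) therefore gives $v\le C^kd^{k-j}(n/j)^j\min\{1,f_{j_1}(y_1)\}$. By (\ref{V2}),
\[
\int_Ev^2\,dP^j=\int_Ev\,dV\le C^k(n/j)^j\kappa^{2k-j}.
\]
The Cauchy--Schwarz inequality yields $(p^k\int_E|g|\,dV)^2\le C^k\varepsilon^{2k-j}\le(C\varepsilon)^k$. $\blacksquare$
\medskip

\noindent\textbf{Proof of Theorem \ref{main}(i):} Put $p=b/n$ and $\varepsilon=p\kappa=b/b^*$. We may assume that $\varepsilon$ is below a small universal constant, and we note that $pd\le\varepsilon$. A binomial distribution with an integer mean has that mean as a median (Kaas and Buhrman, 1980). By (\ref{bern}), it therefore suffices to prove that
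\begin{equation}\label{goal}
|\E h(X_I)-\E h(X_I^0)|\le C\varepsilon
\end{equation}
for every measurable function $h$ on finite multisets with $|h|\le1$.
\medskip

\noindent\textsc{Step 1: Interpolation.} Add a symbol, called a \emph{blank}, to $\cX$. For a multiset $\omega$ on the enlarged space, let $\bar h(\omega)$ be the expectation of $h$ when the blanks are replaced by independent draws from $P$.

For $t\in[0,1]$, construct $\omega_t$ as follows. Draw $I$, and treat its components independently. A singleton contributes a blank. A component $S$ with $|S|\ge2$ contributes an independent copy of $X_S$ with probability $t$, and $|S|$ blanks otherwise. Let $w_S^t$ be the distribution of the contribution of $S$. By Assumption \ref{A},
\[
\E\bar h(\omega_1)=\E h(X_I),\qquad \E\bar h(\omega_0)=\E h(X_I^0).
\]

Finite signed measures on multisets form a commutative Banach algebra, with the variation norm and with convolution induced by union. In this algebra, $\cL(\omega_t)=(1-p)^nZ$, evaluated at $z_S=(p/(1-p))^{|S|}w_S^t$. Let $K_t$ be the series (\ref{mayer}) at these values. By Lemma \ref{weights}(i), the series and its termwise derivative $\dot K_t$ converge absolutely and uniformly in $t$. Clusters of size one do not depend on $t$, so
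\begin{equation}\label{norm}
\|\dot K_t\|\le\sum_{k\ge2}C^knd^{k-1}p^k\le Cb\varepsilon .
\end{equation}
Absolute convergence gives $Z=\exp(K_t)$. Hence
\begin{equation}\label{deriv}
\frac{\partial}{\partial t}\E\bar h(\omega_t)=\E\int\bar h(\omega_t\cup z)\,\dot K_t(dz).
\end{equation}

\noindent\textsc{Step 2: There are many blanks.} Let $J_i$ indicate that $i\in I$ and that no neighbor of $i$ is in $I$. Then $\omega_t$ has at least $\sum_iJ_i$ blanks, and $\E\sum_iJ_i\ge b(1-pd)\ge3b/4$.

For adjacent units, the covariance of $J_i$ and $J_{i'}$ is nonpositive. For other distinct units, it is at most $p^3$ times their number of common neighbors. Thus $\Var(\sum_iJ_i)\le b+nd^2p^3\le2b$. By Chebyshev's inequality, $\omega_t$ has fewer than $b/2$ blanks with probability at most $32/b$. By (\ref{norm}), this event contributes at most $C\varepsilon$ to (\ref{deriv}).
\medskip

\noindent\textsc{Step 3: Smoothing by the blanks.} Fix $\omega$ with $m_0\ge b/2$ blanks, and fix $k\ge2$. Hold the non-blank points of $\omega$ fixed, and regard $h$ as a symmetric function of $m_0+k$ further points. Let $h_0,h_1,\dots$ be its Hoeffding components with respect to $P$, defined everywhere by the usual alternating sums of integrals.

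Then $|h_j|\le2^j$, and for $j\ge1$ the function $h_j$ integrates to zero in each argument. By orthogonality,
\[
\int h_j^2\,dP^j\le\binom{m_0+k}j^{-1}\le\Big(\frac{2j}b\Big)^j,\qquad1\le j\le k.
\]
For every $z$ of size $k$, we have $\bar h(\omega\cup z)=\sum_yh_{|y|}(y)$, where $y$ runs over the subcollections of the non-blank points of $z$.

Take a cluster of size $k$. The derivative of $\prod_iw_{S_i}^t$ is a linear combination of distributions in which each $S_i$ contributes either blanks or an independent copy of $X_{S_i}$. The coefficients sum to zero, and their absolute values sum to at most $2k$. So $h_0$ drops out. The integral of $\bar h(\omega\cup\cdot)$ against this derivative is bounded in absolute value by
\begin{equation}\label{sel}
2k\sum_{\text{nonempty selections}}\big|\E h_j\big(X^{(1)}_{B_1},\dots,X^{(m)}_{B_m}\big)\big|,\qquad j=\sum_i|B_i|,
\end{equation}
where $X^{(1)},\dots,X^{(m)}$ are independent copies of the array.

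In each term the pieces are independent. A term with a singleton piece vanishes, because that piece has distribution $P$. For the remaining terms, move the absolute value inside the expectation and apply Lemmas \ref{weights}(ii) and \ref{split}. There are at most $2^k$ sequences $(j_1,\dots,j_r)$. Hence the clusters of size $k$ contribute at most $(C\varepsilon)^{k/2}$ to the integral in (\ref{deriv}).

Summing over $k\ge2$ shows that (\ref{deriv}) is at most $C\varepsilon$ in absolute value. Integrating over $t$ proves (\ref{goal}). $\blacksquare$

\subsection{The Lower Bound}

Let $b\le n/d$, and put
\[
p=\frac b{2en}\le\frac1{2ed},\qquad T=p\kappa=\frac b{2eb^*},\qquad a=T^{1/8}.
\]
We may assume that $T$ exceeds a large universal constant, since otherwise Theorem \ref{main}(ii) is trivial. Then $\kappa>d$, so there is $k\ge2$ with
\begin{equation}\label{dom}
p^k\Lambda_k=T^k,\qquad p^j\Lambda_j\le T^j\quad\text{for all }j\ge2 .
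\end{equation}
This $k$ is fixed throughout the subsection.

Write $y\subset x$ when $y$ is a subtuple of $x$. Let $\Gamma_j=(np)^jP^j/j!$. For $g\ge0$ that is symmetric within each of its two arguments,
\begin{equation}\label{mecke}
\iint g(y,z)\,\Gamma_i(dy)\Gamma_j(dz)=\int\sum_{y\subset x,\ |y|=i}g(y,x\setminus y)\,\Gamma_{i+j}(dx).
\end{equation}

For $2\le j\le k$, define
\[
\tau_j=(aj/k)^j,\qquad E_j=\{f_j>\tau_j\},\qquad m_j=p^j\sum_{S\in\cS_j}\Pr\{X_S\in E_j\}.
\]
Call the tuples in $E_j$ \emph{exceptional}. Call a tuple of length at most $k$ \emph{regular} if none of its subtuples, including itself, is exceptional. Since $m_j=(np)^j\nu_j(E_j)/j!$, we have
\begin{equation}\label{rare}
\Gamma_j(E_j)\le m_j/\tau_j .
\end{equation}

\begin{lemma}\label{reg}
(i) Let $0\le j\le k$, and let $g\ge0$ be a symmetric function on $\cX^j$ that vanishes on irregular tuples. Then $p^j\sum_{|B|=j}\E g(X_B)\le(3a)^k\int g\,d\Gamma_j$.

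(ii) $p^k\sum_{S\in\cS_k}\Pr\{X_S\text{ is irregular}\}\le C^k\sum_{j=2}^km_j$.
\end{lemma}

\noindent\textbf{Proof:} Define $\mu_j$ as in (\ref{nu}), but summing over all $j$-tuples of distinct units. Splitting each tuple into its components gives
\[
\mu_j\le\sum_\sigma\bigotimes_{B\in\sigma}\nu_{|B|},
\]
where $\sigma$ runs over the partitions of $[j]$ and $\nu_1=P$. Put $\tau_1=1$. We claim that
\begin{equation}\label{part}
\sum_\sigma\prod_{B\in\sigma}\tau_{|B|}\le(1+2a)^j\le(3a)^j .
\end{equation}
To see this, choose the $i$ positions that lie in non-singleton blocks. There are at most $2^i$ sequences of block sizes $i_1,\dots,i_r$ with sum $i$. For each of them,
\[
\binom i{i_1,\dots,i_r}\prod_s(ai_s/k)^{i_s}\le a^i,
\]
by the multinomial theorem and $i\le k$. Summing $\binom ji(2a)^i$ over $i$ gives (\ref{part}). Hence $\mu_j\le(3a)^jP^j$ on regular tuples, which is (i).

Let $E_j'$ consist of the exceptional $j$-tuples with no exceptional proper subtuple. The same argument gives $\mu_j\le\nu_j+(3a)^jP^j$ on $E_j'$. By (\ref{rare}),
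\[
p^j\sum_{|B|=j}\Pr\{X_B\in E_j'\}\le m_j\big(1+(3k/j)^j\big)\le C^km_j .
\]
Every irregular tuple has a subtuple in some $E_j'$. For a given $B$ of size $j$, the sum of $p^{k-j}$ over $S\in\cS_k$ containing $B$ is at most $6^k$, by Lemma \ref{count}(ii). This proves (ii). $\blacksquare$
\medskip

Define the kernel, its partial integrals and its degenerate part by
\begin{gather*}
\varphi(x)=\min\{1,f_k(x)\}\,1\{x\text{ is regular}\},\qquad
\varphi_j(y)=\int\varphi(y,z)\,P^{k-j}(dz),\\
\tilde\varphi(x)=\sum_{y\subset x}(-1)^{k-|y|}\varphi_{|y|}(y).
\end{gather*}
Each $\varphi_j$ vanishes on irregular tuples. The function $\tilde\varphi$ integrates to zero in each argument, for all values of the others. By (\ref{dom}) and Lemma \ref{count}(i),
\begin{equation}\label{basic}
\int\min\{1,f_j\}^2\,d\Gamma_j\le T^j\quad(2\le j\le k),\qquad
\int\varphi\,d\Gamma_k\le p^k|\cS_k|\le np .
\end{equation}

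\begin{lemma}\label{fiber}
For $1\le j\le k$ and $P^j$-almost every $y$, we have $\int\varphi(y,z)\,\Gamma_{k-j}(dz)\le(18a)^k$.
\end{lemma}

\noindent\textbf{Proof:} The integral is symmetric in $y$ and vanishes for irregular $y$. Let $g\ge0$ be symmetric and supported on regular $j$-tuples. Use (\ref{mecke}) and $\varphi\le f_k$, then Lemma \ref{count}(ii), and then Lemma \ref{reg}(i):
\begin{align*}
\iint g(y)\varphi(y,z)\,\Gamma_j(dy)\Gamma_{k-j}(dz)
&\le p^k\sum_{S\in\cS_k}\ \sum_{B\subset S,\,|B|=j}\E g(X_B)\\
&\le6^kp^j\sum_{|B|=j}\E g(X_B)\le(18a)^k\int g\,d\Gamma_j .
\end{align*}
Since $g$ is arbitrary, the claim follows. $\blacksquare$
\medskip

Let $\mathcal N_i$ be the collection of $i$-sets of units with no singleton component, with $\mathcal N_0=\{\varnothing\}$. For $0\le r\le k$, $i=k-r$ and $y\in\cX^r$, define $\Psi_r=\Psi_r'+\Psi_r''$, where
\[
\Psi_r'(y)=p^i\sum_{B\in\mathcal N_i}\E\varphi(y,X_B),\qquad
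\Psi_r''(y)=p^i\sum_{B\in\mathcal N_i}\ \sum_{R\subsetneq B}\E\varphi_{r+|R|}(y,X_R).
\]

\begin{lemma}\label{contr}
$\Psi_0''\le(Ca)^k$, and $\int\Psi_r^2\,d\Gamma_r\le(Ca^6T)^k$ for $1\le r\le k$.
\end{lemma}

\noindent\textbf{Proof:} Fix $R$ with $|R|=j<i$. If $B\in\mathcal N_i$ contains $R$, then in any listing of $B\setminus R$ the last unit is adjacent to another member of $B$. So there are at most $dk\,n^{i-j-1}/(i-j)!$ such sets $B$. Apply Lemma \ref{reg}(i) to the sum over $R$, and then (\ref{mecke}), to obtain
\begin{equation}\label{psi2}
\Psi_r''(y)\le\frac{dk}n(6a)^k\int\varphi(y,z)\,\Gamma_i(dz).
\end{equation}
With $r=0$, this and (\ref{basic}) give the first claim, because $dp\le1$.

For $r=k$ we have $\Psi_k=\varphi$, and the second claim follows from (\ref{basic}). Let $1\le r<k$. Each $B\in\mathcal N_i$ has a component of size at least two, which is independent of the rest of $B$. Sum over this component, and apply Lemma \ref{reg}(i) to the rest. This gives
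\[
\Psi_r'(y)\le(3a)^k\int\varphi(y,z)\sum_{w\subset z,\ |w|\ge2}f_{|w|}(w)\,\Gamma_i(dz).
\]
Where $\varphi(y,z)>0$, we have $f_{|w|}(w)\le a^k$, and thus $f_{|w|}(w)\le a^k\min\{1,f_{|w|}(w)\}$. Together with (\ref{psi2}), this yields
\[
\Psi_r(y)\le(6a^2)^k\int\varphi(y,z)q(z)\,\Gamma_i(dz),\qquad
q(z)=\frac{dk}n+\sum_{w\subset z,\ |w|\ge2}\min\{1,f_{|w|}(w)\}.
\]
By the Cauchy--Schwarz inequality and Lemma \ref{fiber},
\[
\int\Psi_r^2\,d\Gamma_r\le(Ca^5)^k\iint\varphi(y,z)q(z)^2\,\Gamma_r(dy)\Gamma_i(dz).
\]
The sum defining $q$ has at most $2^k$ terms. By (\ref{mecke}), the double integral is therefore at most
\[
4^k\int\varphi(x)\Big\{\Big(\frac{dk}n\Big)^2+\sum_{w\subset x,\ |w|\ge2}\min\{1,f_{|w|}(w)\}^2\Big\}\Gamma_k(dx).
\]
Integrate out $x\setminus w$ using (\ref{mecke}) and Lemma \ref{fiber}, and then apply (\ref{basic}). The last display is at most $4^k\{k^2+(18a)^k\sum_{j=2}^kT^j\}\le(CaT)^k$. $\blacksquare$

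\begin{lemma}\label{ustat}
Let $U=\sum_{S\subset I,\,|S|=k}\tilde\varphi(X_S)$. Then
\[
\E U\ge p^k\sum_{S\in\cS_k}\E\varphi(X_S)-(Ca)^k,\qquad \Var(U)\le(Ca^7T)^k .
\]
\end{lemma}

\noindent\textbf{Proof:} If $S$ has a singleton component, then $\E\tilde\varphi(X_S)=0$. Hence $\E U\ge\Psi_0'-\Psi_0''$. The first claim follows from $\cS_k\subset\mathcal N_k$, $\varphi\ge0$ and Lemma \ref{contr}.

Only touching pairs $S,S'$ contribute to the variance. For such a pair, let $A$ be the union of the components of $S$ that touch $S'$, and define $A'\subset S'$ symmetrically. Put $B=S\setminus A$ and $B'=S'\setminus A'$. The sets $A$ and $A'$ are nonempty, and every component of either touches the other. No two of $B$, $B'$ and $A\cup A'$ touch.

Write $g_B(y)=\E\tilde\varphi(y,X_B)$, which is zero unless $B\in\mathcal N_{|B|}$. The covariance of the terms indexed by $S$ and $S'$ equals
\[
p^{|B|+|B'|}\,\mathrm{Cov}\big(1\{A\subset I\}g_B(X_A),\ 1\{A'\subset I\}g_{B'}(X_{A'})\big).
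\]
For $y\in\cX^r$, let $\psi(y)=p^{k-r}\sum_{B\in\mathcal N_{k-r}}|g_B(y)|$. For fixed $A$ and $A'$, the absolute values of these covariances sum to at most
\[
p^{|A\cup A'|}\big\{\E[\psi(X_A)\psi(X_{A'})]+\E\psi(X_A)\,\E\psi(X_{A'})\big\}.
\]
The expression in braces is at most $\E\psi(X_A)^2+\E\psi(X_{A'})^2$. By symmetry and Lemma \ref{count}(ii),
\begin{equation}\label{var}
\Var(U)\le2\cdot6^k\sum_{r=1}^kp^r\sum_{|A|=r}\E\psi(X_A)^2 .
\end{equation}

Let $\Psi_{r,j}$ be $\Psi_r$ with its last $r-j$ arguments integrated with respect to $P$. It vanishes on irregular tuples. The definition of $\tilde\varphi$ gives $\psi(y)\le\sum_{y'\subset y}\Psi_{r,|y'|}(y')$. A $j$-set lies in at most $n^{r-j}/(r-j)!$ sets of size $r$. So Lemma \ref{reg}(i) and Jensen's inequality give
\[
p^r\sum_{|A|=r}\E\psi(X_A)^2
\le2^k(3a)^k\sum_{j=0}^r\frac{(np)^{r-j}}{(r-j)!}\int\Psi_{r,j}^2\,d\Gamma_j
\le(12a)^k\int\Psi_r^2\,d\Gamma_r .
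\]
Substitute this in (\ref{var}) and apply Lemma \ref{contr}. $\blacksquare$
\medskip

\noindent\textbf{Proof of Theorem \ref{main}(ii):} Markov's inequality gives $\Pr\{|I|\le b\}\ge1/2$. By (\ref{bern}), it suffices to find a test of $X_I^0$ against $X_I$ whose two error probabilities are at most $Ca^{-2}=CT^{-1/4}$.
\medskip

\noindent\textsc{Case 1:} $m_j\ge T^{k/2}$ for some $j$ with $k/2<j\le k$. Reject when at least $m_j/2$ of the $j$-subsets of the sample have values in $E_j$.

Under independence, (\ref{rare}) and Markov's inequality bound the rejection probability by $2/\tau_j\le2(2/a)^j\le8a^{-2}$.

Under dependence, the count is at least $\sum_{S\in\cS_j}1\{S\subset I,\ X_S\in E_j\}$. This sum has mean $m_j$. Its variance is at most the sum of $p^{|S\cup S'|}\Pr\{X_S\in E_j\}$ over touching $S,S'\in\cS_j$, which is at most $6^jm_j$ by Lemma \ref{count}(ii). So the probability of not rejecting is at most $4\cdot6^kT^{-k/2}\le C/T$.
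\medskip

\noindent\textsc{Case 2:} $m_j<T^{k/2}$ for all $j$ with $k/2<j\le k$. For $2\le j\le k/2$, we have $\min\{1,\tau_j\}\ge e^{-k}$, and hence $m_j\le e^kp^j\Lambda_j\le e^kT^{k/2}$. By (\ref{dom}), Lemma \ref{reg}(ii) and Lemma \ref{ustat},
\[
\E U\ge T^k-C^kT^{k/2}-(Ca)^k\ge T^k/2 .
\]
Reject when the statistic $U$, computed from the sample, is at least $T^k/4$.

Under dependence, the probability of not rejecting is at most
\[
16(Ca^7/T)^k=16(C/a)^k\le Ca^{-2}.
\]
Under independence, the summands of $U$ have mean zero and are orthogonal, so its variance is at most $\int\varphi^2d\Gamma_k\le T^k$. The rejection probability is then at most $16T^{-k}$. $\blacksquare$

\subsection{Proofs of the Corollaries}\leavevmode\medskip

\noindent\textbf{Proof of Corollary \ref{self}:} Theorem \ref{main}(ii) gives $b^*\ge(\delta/C)^4b_1$, and Theorem \ref{main}(i) gives the first claim. For the second, take $b_1=\lfloor n/d\rfloor\ge n/(2d)$ and use monotonicity of $\Delta$. $\blacksquare$
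\medskip

\noindent\textbf{Proof of Corollary \ref{local}:} (i) By Lemma \ref{count}(i), $\Lambda_k\le|\cS_k|\le(ed)^kN$. So $n\Lambda_k^{-1/k}\ge N^{K/(K+1)}/e$ for $k>K$. The remaining claims follow because $b_1^*=N$, and because $N^{K/(K+1)}\ge N/e$ when $K\ge\log N$.

(ii) Let $\lambda\le1/N$ be the fraction of pairs that are adjacent. Then
\[
Q_2=(1-\lambda)P^2+\frac n{n-1}\nu_2 .
\]
Put $\chi(u)=\min\{|u|,u^2\}$. We have $(\sqrt{1+u}-1)^2\asymp\chi(u)$ for $u\ge-1$, and $\chi(u+v)\le4\chi(u)+4\chi(v)$. Hence
\[
H^2+N^{-2}\asymp\int\chi(f_2)\,dP^2+\nu_2\{f_2=\infty\}+N^{-2}=\frac{2\Lambda_2+d^2}{n^2}.
\]
This is the first claim. The second follows from (i) with $K=2$ and Theorem \ref{main}. $\blacksquare$
\medskip

\noindent\textbf{Proof of Corollary \ref{linear}:} Suppose that $\cS_k$ is nonempty. Write $f_k=c_kF$, where $c_k=k!|\cS_k|/n^k\le(ked/n)^{k-1}$ and $F$ is an average of permuted versions of the densities $F_S$. By convexity, $F$ satisfies (\ref{int}). Since $\min\{1,u\}\le u^{1/(k-1)}$,
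\[
\Lambda_k=|\cS_k|\int F\min\{1,c_kF\}\,dP^k\le\frac{n(ed)^{k-1}}k\cdot\frac{ked}n\,M^k=(edM)^k .
\]
Now apply Theorem \ref{main}(i). $\blacksquare$
\medskip

\noindent\textbf{Proof of Corollary \ref{ext}:} (i) Condition on the pattern of coincidences among the $Rb$ sampled indices. The distinct indices then form a uniformly drawn tuple of length at most $\min\{Rb,n\}$. Apply Theorem \ref{main}(i).

(ii) By removing components one at a time, we see that $\cL(X_S)$ is within $\gamma|S|$ of the product of the distributions of its components. The proof of Theorem \ref{main}(i) used Assumption \ref{A}(iii) twice. In Step 1, the identity for $\E\bar h(\omega_1)$ now has error at most $2\gamma b$. In Step 3, making the pieces independent changes (\ref{sel}) by at most $C^k\gamma$. By Lemma \ref{weights}(i), the total of these changes is at most $\gamma\sum_{k\ge2}C^knd^{k-1}p^k\le C\gamma b$. $\blacksquare$

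\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

\textsc{Bai, Z., and T. Hsing} (2005): ``The Broken Sample Problem,'' \emph{Probability Theory and Related Fields}, 131, 528--552.

\textsc{Diaconis, P., and D. Freedman} (1980): ``Finite Exchangeable Sequences,'' \emph{Annals of Probability}, 8, 745--764.

\textsc{F\'eray, V., P.-L. M\'eliot, and A. Nikeghbali} (2016): \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}. Springer.

\textsc{Han, Y., and J. Niles-Weed} (2024): ``Approximate Independence of Permutation Mixtures,'' arXiv:2408.09341.

\textsc{Hoeffding, W.} (1948): ``A Class of Statistics with Asymptotically Normal Distribution,'' \emph{Annals of Mathematical Statistics}, 19, 293--325.

\textsc{Jiao, S., Y. Wu, and J. Xu} (2025): ``The Broken Sample Problem Revisited: Proof of a Conjecture by Bai-Hsing and High-Dimensional Extensions,'' arXiv:2503.14619.

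\textsc{Kaas, R., and J. M. Buhrman} (1980): ``Mean, Median and Mode in Binomial Distributions,'' \emph{Statistica Neerlandica}, 34, 13--18.

\textsc{Kunisky, D.} (2024): ``Low Coordinate Degree Algorithms I: Universality of Computational Thresholds for Hypothesis Testing,'' preprint.

\textsc{Lacker, D.} (2023): ``Hierarchies, Entropy, and Quantitative Propagation of Chaos for Mean Field Diffusions,'' \emph{Probability and Mathematical Physics}, 4, 377--432.

\textsc{Leung, M. P.} (2022): ``Dependence-Robust Inference Using Resampled Statistics,'' \emph{Journal of Applied Econometrics}, 37, 270--285.

\textsc{Lunde, R.} (2026): ``Sharp Rates for the Asymptotic Independence of Subsamples Under Network Dependence,'' arXiv:2612.49079.

\textsc{Penrose, O.} (1967): ``Convergence of Fugacity Expansions for Classical Systems,'' in \emph{Statistical Mechanics: Foundations and Applications}, ed.\ by T. A. Bak. Benjamin.

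\textsc{Scott, A. D., and A. D. Sokal} (2005): ``The Repulsive Lattice Gas, the Independent-Set Polynomial, and the Lov\'asz Local Lemma,'' \emph{Journal of Statistical Physics}, 118, 1151--1261.

\textsc{Song, K.} (2016): ``Ordering-Free Inference from Locally Dependent Data,'' arXiv:1604.00447.

\textsc{Varian, H. R.} (2014): ``Big Data: New Tricks for Econometrics,'' \emph{Journal of Economic Perspectives}, 28(2), 3--28.

\textsc{Wee, T. L. H., and C. Mao} (2025): ``Cluster Expansion of the Log-Likelihood Ratio: Optimal Detection of Planted Matchings,'' preprint.

\endgroup
\end{document}
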